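# Near-neighbour estimation of the noise variance: a sharp threshold for the smoothness of the sampling density

Claude

*Autonomous unpublished manuscript*

Suppose that $M$ points are drawn independently from a convex body in $\mathbb R^m$ according to an unknown density of Hölder smoothness $\gamma>0$, bounded away from zero. A function of Hölder smoothness $s>1$ is observed at these points, in noise of constant variance and bounded fourth moment. For $m>4s$ we prove that the variance can be estimated at the rate $M^{-4s/(m+4s)}$, which is optimal for a known uniform density, if and only if $\gamma\geqslant (s-1)(m-4s)/(2m+4)$. Below this threshold a power of $M$ is lost, even for Gaussian noise. We determine that power when $s\leqslant 2+\gamma$ and $\gamma$ is at least $4/m$ times the threshold.

**Keywords: near neighbours; Gamma test; noise variance; random design; minimax rates**

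## 1. Introduction

Let $x_1,\dots,x_M$ be drawn independently from an unknown density $\phi$ on a compact convex body $C\subset\mathbb R^m$, and suppose that we observe
$$y_i=f(x_i)+\varepsilon_i,\tag{1.1}$$
where $f$ is an unknown smooth function and the noise has mean zero and constant variance $\sigma^2$. The Gamma test estimates $\sigma^2$ by extrapolating squared differences of the outputs at near neighbours to zero distance. Evans *et al.* (2002) found the asymptotic moments of near-neighbour distances when $\phi$ is positive and has bounded partial derivatives. Evans & Jones (2002) used these moments to prove that the test is consistent. Two questions lie behind this work. How accurately can $\sigma^2$ be estimated, and how much smoothness of $\phi$ is needed?

Let $f$ and $\phi$ have Hölder smoothness $s$ and $\gamma$, and suppose that $m>4s$. For points on a grid the optimal error is of order $M^{-2s/m}$ (Spokoiny 2002; Cai *et al.* 2009). Random points are more informative, because some of them have exceptionally near neighbours. Robins *et al.* (2008) used such pairs to obtain, for $s<1$ and with no smoothness of $\phi$, the rate
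$$M^{-\rho_*},\qquad \rho_*=\frac{4s}{m+4s};\tag{1.2}$$
see also Shen *et al.* (2020). For larger $s$, their higher-order influence function method reaches (1.2) under a condition on the density. In the form given by Robins *et al.* (2017), this is
$$\frac{\gamma}{m+2\gamma}>\frac sm\cdot\frac{m-4s}{m+4s}.\tag{1.3}$$

Robins asked whether (1.2) remains attainable for $s>1$ without such a condition (Richardson & Rotnitzky 2014). Aronow & Lopatto (2026) showed that it is not, if $\phi$ is only bounded above and below. By their work and that of Dobriban *et al.* (2026), the optimal exponent is then $2(s+1)/(m+4)$.

In this paper we find exactly how much smoothness is required. Let $s>1$ and $m>4s$, and put
$$\gamma_*=\frac{(s-1)(m-4s)}{2(m+2)},\qquad \theta=\frac{2(s-1)}{m+2},\qquad \rho(\gamma)=\frac{\theta m+4(1+\gamma+\theta)}{m+4(1+\gamma+\theta)}.\tag{1.4}$$
For densities bounded away from zero and noise with bounded fourth moment, we prove the following about the minimax root-mean-square error.

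(i) If $\gamma\geqslant\gamma_*$, it is of exact order $M^{-\rho_*}$.

(ii) If $0<\gamma<\gamma_*$, it is larger than $M^{-\rho_*}$ by a power of $M$, even for Gaussian noise independent of the inputs.

(iii) If $4\gamma_*/m\leqslant\gamma<\gamma_*$ and $s\leqslant2+\gamma$, it is $M^{-\rho(\gamma)}$ up to a power of $\log M$.

As $m\to\infty$, condition (1.3) asks for $\gamma$ to be about $s$, whereas $\gamma_*\to(s-1)/2$. For the Lipschitz densities considered by Evans *et al.* (2002), the rate (1.2) holds in every dimension $m>4s$ precisely when $s\leqslant3$.

Several earlier ideas are used. Correcting a close pair by a polynomial fitted at a second scale is due to Dobriban *et al.* (2026). Projection kernels and successive corrections for an estimated density come from Robins *et al.* (2008), and independent preliminary fits are used as in Newey & Robins (2018). The new ingredient in the upper bound is lemma 3.1: a suitable signed weight on close pairs gains the smoothness of $\phi$ twice, once at each point. The lower bound follows Aronow & Lopatto (2026) in randomizing $\phi$ and $f$ together, and uses moment matching as in Shen *et al.* (2020). Its new ingredients are a compound Poisson construction that respects both Hölder norms (lemma 4.3) and the cut-off (4.10).

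We write $\mu$ for Lebesgue measure and $\mathcal E$ for expectation. The relation $a\lesssim b$ means $a=O(b)$ as $M\to\infty$, uniformly over the models considered, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. The model

Let $\mu(C)=1$. For $s>0$, let $j$ be the largest integer smaller than $s$. The norm $\|u\|_s$ is the maximum of the supremum norms of the partial derivatives of $u$ of order at most $j$, and of the $(s-j)$-Hölder seminorms of those of order $j$.

Fix $s>1$, $\gamma>0$ and $A\geqslant4$. The observations (1.1) are independent and identically distributed, and satisfy the following conditions.

**M.1** $\|f\|_s\leqslant A$.

**M.2** $\|\phi\|_\gamma\leqslant A$, and $\phi\geqslant1/A$ on $C$.

**M.3** $\mathcal E(\varepsilon\mid x)=0$, $\mathcal E(\varepsilon^2\mid x)=\sigma^2$ and $\mathcal E(\varepsilon^4\mid x)\leqslant A$.

The *minimax error* is
$$\mathcal R_M=\inf_{\hat\sigma^2}\ \sup\ \bigl(\mathcal E(\hat\sigma^2-\sigma^2)^2\bigr)^{1/2},\tag{2.1}$$
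where the supremum is over all models satisfying **M.1**–**M.3**. By Jensen's inequality, allowing randomized estimators does not change $\mathcal R_M$.

We record the properties of the exponents that will be needed.

**Lemma 2.1.** *Let $m>4s$. The function $\rho(\gamma)$ is strictly increasing, $\rho(\gamma_*)=\rho_*$, and*
$$1-2\rho(\gamma)=\frac{m-4s-4\gamma}{m+4(1+\gamma+\theta)}.\tag{2.2}$$
*For $0<\rho<1$ put*
$$\ell=M^{-2(1-\rho)/m},\qquad H=(\ell^2/M)^{1/(m+2)}.\tag{2.3}$$
*Then $\ell^{2+2\gamma}H^{2s-2}$ equals $M^{-\rho}$ if $\rho=\rho(\gamma)$, and exceeds it by a power of $M$ if $\rho>\rho(\gamma)$.*

*Proof.* We have $\theta<1$ and $1-\rho(\gamma)=m(1-\theta)/(m+4(1+\gamma+\theta))$. The first three assertions follow from this, together with $\theta(m+2)=2(s-1)$ and $4\gamma_*=\theta(m-4s)$. Finally,
$$\ell^{2+2\gamma}H^{2s-2}=M^{-\theta-4(1+\gamma+\theta)(1-\rho)/m}.$$
The quantity $\theta+4(1+\gamma+\theta)(1-\rho)/m$ decreases with $\rho$, and equals $\rho$ at $\rho=\rho(\gamma)$. ■

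## 3. A near-neighbour estimator

### (a) Construction

Fix a closed cube $C_0$ in the interior of $C$. A *$t$-cube* is a dyadic subcube of $C_0$ of side $t$. We use three dyadic sides
$$r\leqslant H\leqslant h,\qquad h\asymp M^{-1/m}.$$
The estimator is built from pairs of points lying in the same $r$-cube.

Let $D=\lceil\max\{s,\gamma\}\rceil$. Let $P_t$ be the orthogonal projection of $L^2(C_0)$ onto the functions that are polynomials of degree at most $D$ on each $t$-cube, and write $P_t(x,z)$ for its kernel. Let $W(x,x')$ be the corresponding kernel for $r$-cubes and degree $5D$. These kernels are symmetric, and vanish unless both arguments lie in the same cube. Within a cube, scaling gives
$$|P_t(x,z)|\lesssim t^{-m},\qquad|\nabla_xP_t(x,z)|\lesssim t^{-m-1},\qquad|W(x,x')|\lesssim r^{-m}.\tag{3.1}$$

Taylor's theorem gives $|f-P_tf|\lesssim t^s$. Moreover, if $g-f$ is a polynomial of degree at most $D$ on a $t$-cube, then on that cube
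$$\sup|g|\lesssim t^s\quad\text{implies}\quad\sup|\nabla g|\lesssim t^{s-1}.\tag{3.2}$$
Indeed, $g$ is then the sum of a Taylor remainder of $f$ and a polynomial of size $O(t^s)$.

We use half of the sample to estimate $\phi$. Take $t\asymp(\log M/M)^{1/(m+2\gamma)}$, average $P_t(\cdot,x_i)$ over these points, and truncate the result to $[1/A,A]$ to obtain $\hat\phi$. Put $e=1-\phi/\hat\phi$. Bernstein's inequality, applied to each polynomial coefficient in each $t$-cube, shows that
$$\sup_{C_0}|e|\lesssim\epsilon,\qquad\epsilon=(\log M/M)^{\gamma/(m+2\gamma)},\tag{3.3}$$
except with probability $O(1/M)$. Until the proof of proposition 3.3, we condition on a value of $\hat\phi$ satisfying (3.3).

Fix an integer $J$ such that $\epsilon^J\leqslant h^s$ for large $M$, and let $n=M/(8J+16)$. From the other half of the sample take $2J+4$ disjoint blocks, whose sizes are independent Poisson variables of mean $n$. The sample runs out only with exponentially small probability. We therefore analyse the blocks as independent Poisson processes, and allow for this event at the end.

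Put $\hat f_0=0$. For $1\leqslant j\leqslant J$ define
$$\hat f_j(x)=\hat f_{j-1}(x)+\frac1n\sum_{(z,v)}\frac{P_h(x,z)}{\hat\phi(z)}\bigl(v-\hat f_{j-1}(z)\bigr),\tag{3.4}$$
where the sum is over the observations in block $j$.

Now let $(x,y)$ and $(x',y')$ be observations with $x,x'$ in the same $r$-cube, and put $\kappa(z)=P_H(x,z)-P_H(x',z)$. This function is supported in one $H$-cube, and
$$\int\kappa=0,\qquad|\kappa|\lesssim rH^{-m-1}.\tag{3.5}$$
Summing over block $J+1$, define
$$\hat\Delta=\frac1n\sum_{(z,v)}\frac{\kappa(z)}{\hat\phi(z)},\qquad\hat U=\frac1n\sum_{(z,v)}\frac{\kappa(z)}{\hat\phi(z)}\bigl(v-\hat f_J(z)\bigr).$$
The *corrected difference* of the pair is
$$Z=(1+\hat\Delta)\bigl(y-\hat f_J(x)\bigr)-\bigl(y'-\hat f_J(x')\bigr)-\hat U.\tag{3.6}$$
Repeat this construction with $J+1$ further blocks to obtain $\hat\Delta'$ and $Z'$.

Finally, let $(x,y)$ run through one of the two remaining blocks and $(x',y')$ through the other, and put
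$$T=\frac1{n^2}\sum W(x,x')ZZ',\qquad S=\frac1{n^2}\sum W(x,x')\bigl\{1+(1+\hat\Delta)(1+\hat\Delta')\bigr\}.\tag{3.7}$$
Our estimator is $T/\max\{S,c_0\}$, truncated to $[0,\sqrt A]$, where $c_0=\mu(C_0)/(2A^2)$. If the sample runs out, we return zero.

### (b) Bias and variance

**Lemma 3.1.** *Let $B=r(H^{s-1}+\epsilon h^{s-1})$. For large $M$ we have $\mathcal E S\geqslant2c_0$ and*
$$|\mathcal E(T-\sigma^2S)|\lesssim r^{2s}+r^{2\gamma}B^2.\tag{3.8}$$

*Proof.* Put $g_j=f-\mathcal E\hat f_j$. By (3.4),
$$g_j=f-P_hf+P_h(eg_{j-1}).$$
Hence $g=g_J$ satisfies $|g|\lesssim h^s+\epsilon^J\lesssim h^s$. By (3.2), $|\nabla g|\lesssim h^{s-1}$ within each $h$-cube.

The means of $\hat\Delta$ and $\hat U$ are
$$\Delta(x,x')=-\int\kappa e,\qquad U(x,x')=\int\kappa g(1-e).$$
On an $r$-cube, both are polynomials of degree at most $D$ in each of $x$ and $x'$. Also $|\Delta|\lesssim\epsilon$. Given the pair, $Z$ and $Z'$ are independent with common mean $G+(1+\Delta)\varepsilon-\varepsilon'$, where
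$$G(x,x')=(1+\Delta)g(x)-g(x')-U.\tag{3.9}$$
It follows that
$$\mathcal E(T-\sigma^2S)=\iint W(x,x')G(x,x')^2\phi(x)\phi(x')\,\mathrm dx\,\mathrm dx'\tag{3.10}$$
and $\mathcal ES=2\iint W\phi(x)\phi(x')+O(\epsilon)$. The last double integral is at least $\mu(C_0)/A^2$, because $W$ projects onto a space containing the constants. This proves the assertion about $\mathcal ES$.

Since $g-P_Hg=f-P_Hf$, we may rewrite (3.9) as
$$G(x,x')=(f-P_Hf)(x)-(f-P_Hf)(x')+\int\kappa(z)e(z)\bigl(g(z)-g(x)\bigr)\,\mathrm dz.$$
By (3.2) and (3.5),
$$G(x,x)=0,\qquad|G|\lesssim rH^{s-1}+(r/H)\,\epsilon\,Hh^{s-1}=B.\tag{3.11}$$

Fix an $r$-cube $Q$ and consider the linear functional
$$\mathcal L(F)=\iint_{Q\times Q}W(x,x')F(x,x')\,\mathrm dx\,\mathrm dx'-\int_QF(x,x)\,\mathrm dx.$$
We have $|\mathcal L(F)|\lesssim\mu(Q)\sup|F|$. By the reproducing property of $W$, $\mathcal L(F)=0$ whenever $F$ is a polynomial of degree at most $5D$ in *either* variable. As $G(x,x)=0$, the contribution of $Q$ to (3.10) is $\mathcal L(G^2\phi(x)\phi(x'))$.

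Let $f_1$ and $\phi_1$ be the Taylor remainders of $f$ and $\phi$ on $Q$, so that $|f_1|\lesssim r^s$ and $|\phi_1|\lesssim r^\gamma$. Write
$$G=G_0+G_1+G_2,\qquad G_1=(1+\Delta)f_1(x),\quad G_2=-f_1(x').$$
Then $G_0$ is a polynomial of degree at most $2D$ in each variable, and $|G_0|\lesssim B+r^s\lesssim B$. Expanding $G^2$ gives three kinds of term.

(i) The term $(G_1+G_2)^2$ contributes $O(\mu(Q)r^{2s})$.

(ii) The product $G_0G_1$ is a polynomial in $x'$, so we may replace $\phi(x')$ by $\phi_1(x')$. Its contribution is $O(\mu(Q)Br^{s+\gamma})$. The product $G_0G_2$ is treated in the same way, with the variables exchanged.

(iii) In the term $G_0^2$ we may replace both factors $\phi$ by $\phi_1$. Its contribution is $O(\mu(Q)B^2r^{2\gamma})$.

Summing over $Q$ gives (3.8). ■

**Lemma 3.2.** *Let $w=r^2/(MH^{m+2})$. The variances of $T$ and $S$ are $O((1+w)^2/(M^2r^m))$.*

*Proof.* Since $nh^m\asymp1$, the variance formula for Poisson sums and induction in (3.4) give $\sup_x\mathcal E\hat f_J(x)^2\lesssim1$. The same formula and (3.5) give $\mathcal E\hat\Delta^2+\mathcal E\hat U^2\lesssim1+w$.

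As $\hat\Delta$ is independent of $\hat f_J$, the conditional second moment of $Z$ given the pair is $O((1+w)(1+y^2+y'^2))$. By conditional independence and **M.3**,
$$\mathcal E\bigl((ZZ')^2\mid x,x'\bigr)\lesssim(1+w)^2.$$

Let $T_Q$ be the part of $T$ arising from an $h$-cube $Q$. Minkowski's inequality, conditional on the inputs in the last two blocks, gives
$$\mathcal ET_Q^2\lesssim(1+w)^2\,\mathcal E\Bigl(\frac1{n^2}\sum_{x,x'\in Q}|W(x,x')|\Bigr)^2\lesssim(1+w)^2\Bigl(h^{2m}+\frac{h^m}n+\frac{h^m}{n^2r^m}\Bigr).$$
The three terms come from two pairs having no point, one point or both points in common.

Each $T_Q$ depends only on observations in $Q$, so these $O(h^{-m})$ variables are independent. Since $nr^m\lesssim1$, the bound for $T$ follows. The same argument applies to $S$. ■

**Proposition 3.3.** *For all dyadic $r\leqslant H\leqslant h$,*
$$\mathcal R_M\lesssim r^{2s}+r^{2+2\gamma}(H^{s-1}+\epsilon h^{s-1})^2+\frac1{Mr^{m/2}}\Bigl(1+\frac{r^2}{MH^{m+2}}\Bigr).\tag{3.12}$$

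*Proof.* Since $\mathcal ES\geqslant2c_0$, the error of the estimator is at most
$$\bigl(|T-\sigma^2S|+\sigma^2|S-\mathcal ES|\bigr)/c_0.$$
Apply lemmas 3.1 and 3.2. The estimator is bounded, so the two exceptional events add $O(M^{-1/2})$ to the root-mean-square error. This is absorbed by the last term of (3.12). ■

## 4. Indistinguishable models

### (a) A local comparison

Choose a smooth function $\psi_0$, supported in $(-1,1)^m$, with $\sum_{z\in\mathbb Z^m}\psi_0(x-z)^2=1$. For a length $L$ put
$$\psi(x)=\psi_0(x/L),\qquad Q=(-3L/2,3L/2)^m.$$
A *local prior* is a probability law $\pi$ on pairs of functions $(q,g)$ such that $q-1$ and $g$ are supported in $Q$. The function $q$ will multiply the density, and $g$ will be added to the regression function. For $\mathbf x\in Q^k$ and $t\in\mathbb R^k$ define
$$\hat\pi(\mathbf x;t)=\int\prod_{a=1}^kq(x_a)\,\mathrm e^{t_ag(x_a)}\,\mathrm d\pi(q,g).\tag{4.1}$$
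We use the same notation for signed measures.

**Lemma 4.1.** *For each $\eta>0$ there exist an integer $K$ and a constant $c_1>0$ for which the following holds when $M$ is large. Let $M^{-2}\leqslant L^m\leqslant M^{-1-\eta}$ and $0<\delta\leqslant M^{-\eta}$. Suppose that two local priors $\pi_0,\pi_1$ satisfy these conditions.*

**L.1** *Under both priors, $\|q-1\|_\gamma\leqslant c_1$ and $\|g\|_s\leqslant c_1$.*

**L.2** *For each $k\leqslant K$ and $\mathbf x\in Q^k$ there is a symmetric matrix $\Sigma(\mathbf x)$, with entries bounded by $1$, such that the Taylor coefficients at $t=0$ of degree at most $K$ of*
$$\hat\pi_1(\mathbf x;t)-\hat\pi_0(\mathbf x;t)\exp\bigl(\tfrac12t^{\mathsf T}\Sigma(\mathbf x)t\bigr)$$
*have modulus at most $M^{-2}$.*

**L.3** *With $\operatorname{err}(\mathbf x)=\max_{a,b}|\Sigma_{ab}(\mathbf x)-\delta\psi(x_a)^2\mathbf 1_{a=b}|$,*
$$\sum_{k=1}^KM^k\int_{Q^k}\operatorname{err}(\mathbf x)^2\,\mathrm d\mathbf x\leqslant c_1L^m.$$

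*Then $\mathcal R_M\geqslant\delta/4$, even if the noise is restricted to be Gaussian and independent of the inputs. If $q\equiv1$ under both priors, $\phi$ may also be restricted to be uniform.*

*Proof.* Consider the $O(L^{-m})$ cubes $Q+Lz$, $z\in\mathbb Z^m$, that meet $C$. Colour them according to $z$ modulo $3$, so that cubes of the same colour are disjoint.

Give each cube a state $i\in\{0,1\}$, and independently draw for it a translate $(q_z,g_z)$ of a pair with law $\pi_i$. Put
$$p=\prod_zq_z,\qquad f=\sum_zg_z,\qquad v(x)=1+\delta\sum_{z\text{ in state }0}\psi(x-Lz)^2.$$
The cubes have bounded overlap, so $\|p-1\|_\gamma$ and $\|f\|_s$ are $O(c_1)$. For small $c_1$ we have $1/2\leqslant p\leqslant2$, and $f$ and $\phi=p/\int_Cp$ satisfy **M.1** and **M.2**.

Let $\varphi(y;g,v)$ be the normal density with mean $g$ and variance $v$. Suppose that we observe a Poisson process on $C\times\mathbb R$ with intensity
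$$4Mp(x)\,\varphi(y;f(x),v(x)).$$
If all states are $0$, the noise variance is identically $1+\delta$. If all states are $1$, it is identically $1$. Both cases satisfy **M.3**. We claim that the resulting two laws of the observed process are within total variation distance $1/4$.

The claim implies the lemma. With probability $1-o(1)$ the process has at least $M$ points, and $M$ of them chosen at random form a sample from (1.1). Compare an estimator of maximal error $\mathcal R$ with $1+\delta/2$. By Chebyshev's inequality, the two error probabilities of this test sum to at most $8\mathcal R^2/\delta^2+o(1)$. By the claim, they sum to at least $3/4$.

To prove the claim, change the states one colour at a time. At each step, condition on the pairs drawn for the other colours. The observations in the cubes being changed are then independent. Fix one such cube, which we may take to be $Q$, and subtract from the outputs the known contribution of the other colours to $f$. Those colours also supply a density factor $p_0\in[1/2,2]$ and a variance function $v_0$. The variance on $Q$ is $v^{(0)}=v_0+\delta\psi^2$ in state $0$ and $v^{(1)}=v_0$ in state $1$.

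In state $i$, the density of observing exactly $k$ points in $Q\cap C$, with respect to $\mathrm d\mathbf x\,\mathrm d\mathbf y/k!$, is
$$j_i=\int\exp\Bigl(-4M\int_{Q\cap C}p_0q\Bigr)\prod_{a=1}^k4Mp_0(x_a)q(x_a)\,\varphi\bigl(y_a;g(x_a),v^{(i)}(x_a)\bigr)\,\mathrm d\pi_i.\tag{4.2}$$
For $|g|\leqslant1$ and $1\leqslant v\leqslant1.1$ we have $\varphi\gtrsim\mathrm e^{-3y^2/5}$, while $\varphi$ and each of its derivatives is $O(\mathrm e^{-2y^2/5})$. In particular, for a constant $c>0$,
$$j_0\geqslant c(cM)^k\mathrm e^{-3|\mathbf y|^2/5}.\tag{4.3}$$

Expand the exponential in (4.2). Its $l$th term introduces $l$ further points $\mathbf z$, which are integrated over $Q\cap C$. Apart from factors common to the two states, the integrand is
$$F_i=\int\prod_{b=1}^lq(z_b)\prod_{a=1}^kq(x_a)\,\varphi\bigl(y_a;g(x_a),v^{(i)}(x_a)\bigr)\,\mathrm d\pi_i.$$

Suppose that $k+l\leqslant K$. The Taylor series of $\varphi(y;g,v+u)$ in $(g,u)$ is $\exp(-g\partial_y+\frac12u\partial_y^2)\varphi(y;0,v)$. Since $g$ is Lipschitz and supported in $Q$, we have $|g|\lesssim L\leqslant M^{-1/m}$. Also $\delta\leqslant M^{-\eta}$. If $K$ is large enough in terms of $m$ and $\eta$, Taylor's theorem therefore gives
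$$F_1-F_0=\Psi(-\partial_{\mathbf y})\prod_{a=1}^k\varphi(y_a;0,v_0(x_a))+O\bigl(M^{-2}\mathrm e^{-2|\mathbf y|^2/5}\bigr).$$
Here $\Psi(t)$ is the Taylor polynomial of degree $K$ of
$$\hat\pi_1(\mathbf x,\mathbf z;t,0)-\hat\pi_0(\mathbf x,\mathbf z;t,0)\exp\Bigl(\frac\delta2\sum_{a=1}^k\psi(x_a)^2t_a^2\Bigr).$$
By **L.2**, its coefficients are $O(\operatorname{err}(\mathbf x,\mathbf z)+M^{-2})$.

Put $\operatorname{err}^*=\operatorname{err}+M^{-2}$ if $k+l\leqslant K$, with $\operatorname{err}=0$ for the empty configuration, and put $\operatorname{err}^*=1$ otherwise. In all cases there is a constant $B_1$ such that
$$|j_1-j_0|\lesssim\mathrm e^{-2|\mathbf y|^2/5}\sum_{l\geqslant0}\frac{(B_1M)^{k+l}}{l!}\int_{Q^l}\operatorname{err}^*(\mathbf x,\mathbf z)\,\mathrm d\mathbf z.$$
Now use (4.3), the Cauchy–Schwarz inequality and $M\mu(Q)\lesssim M^{-\eta}$. For a constant $B_2$, the $\chi^2$-divergence in this cube is
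$$\sum_k\frac1{k!}\int\frac{(j_1-j_0)^2}{j_0}\lesssim\sum_{k,l}\frac{(B_2M)^{k+l}}{k!\,l!}\int_{Q^{k+l}}(\operatorname{err}^*)^2\lesssim c_1L^m+M^{-4}+M^{-\eta K}.$$

Take $K\geqslant3/\eta$, so that the last two terms are $o(L^m)$. The quantity $1+\chi^2$ is multiplicative over independent cubes. Each of the $3^m$ steps therefore changes the law by $O(\sqrt{c_1})+o(1)$ in total variation, uniformly in the conditioning. Choosing $c_1$ small proves the claim. ■

**Corollary 4.2.** *If $m>4s$ then $\mathcal R_M\gtrsim M^{-\rho_*}$, even for uniform $\phi$ and Gaussian noise.*

*Proof.* Take $L=M^{-2/(m+4s)}$ and $\delta=cL^{2s}$. Fix a sufficiently small $\eta$, and let $K$ be given by lemma 4.1. Gauss–Hermite quadrature provides a bounded random variable $\zeta$ whose first $K$ moments are standard normal.

Let $q\equiv1$. Take $g=0$ under $\pi_0$ and $g=\sqrt\delta\,\zeta\psi$ under $\pi_1$. Then **L.2** holds with $\Sigma_{ab}=\delta\psi(x_a)\psi(x_b)$. We have $\|g\|_s\lesssim\sqrt c$, and the sum in **L.3** is $O(M^2L^{2m}\delta^2)=O(c^2L^m)$. The lemma applies when $c$ is small. ■

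### (b) From kernels to priors

In corollary 4.2 it is the correlation between the outputs at close pairs that reveals the random part of $f$. To cancel it, we make the covariance depend on which close pairs are present.

Consider kernels $\Lambda_0(x,x')$ and $\Lambda_2(x,x',z,z')$. We say that they have *cost at most* $\Xi$ if they are integrals, against signed measures of total variation at most $\Xi$, of products
$$g_1(x)g_2(x')\qquad\text{and}\qquad g_1(x)g_2(x')\xi_1(z)\xi_2(z'),$$
respectively. All factors are required to be real and supported in $Q$, with $\|g_i\|_s\leqslant1$ and $\|\xi_i\|_\gamma\leqslant1$.

**Lemma 4.3.** *Fix $K$ and $c_1$, and suppose that $\Lambda_0,\Lambda_2$ have cost $o((\log M)^{-8})$. For large $M$ there are local priors satisfying* **L.1** *and* **L.2**, *where $\Sigma(\mathbf x)$ is the symmetric part of the matrix with entries*
$$\Lambda_0(x_a,x_b)+\sum_{c\ne d}\Lambda_2(x_a,x_b,x_c,x_d).\tag{4.4}$$

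*Proof.* Multiply every factor by $(\log M)^{-2}$ and compensate in the representing measures. These then have total variation $o(1)$.

By the Vandermonde determinant there is a finitely supported signed measure $\nu$ on $[-1,1]$ with $\int u^j\,\mathrm d\nu=\mathbf 1_{j=1}$ for $0\leqslant j\leqslant K$. For a product of four factors, map $\nu^{\otimes4}$ to a signed measure on pairs by
$$g=u_1g_1+u_2g_2,\qquad q=1+u_3\xi_1+u_4\xi_2.$$
Integration extracts the coefficient of $u_1u_2u_3u_4$. For $k\leqslant K$, the transform (4.1) of this measure therefore agrees to degree $K$ with
$$\sum_{a,b}t_at_b\,g_1(x_a)g_2(x_b)\sum_{c\ne d}\xi_1(x_c)\xi_2(x_d).$$
For a product of two factors, use $\nu^{\otimes2}$ and $q=1$.

Integrate over the representing measures and divide by $2$. We obtain a signed measure $\lambda$, of total mass zero and total variation $o(1)$, such that $\hat\lambda$ agrees with $\frac12t^{\mathsf T}\Sigma t$ to degree $K$.

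Write $\lambda=\lambda_1-\lambda_0$ for its Jordan decomposition. To define $\pi_i$, draw a Poisson collection of pairs with intensity $\lambda_i$, multiply their functions $q$ and add their functions $g$. The exponential formula for Poisson processes gives $\hat\pi_i=\exp(\hat\lambda_i-|\lambda_i|)$, where $|\lambda_i|$ is the total mass. The two masses are equal, so
$$\hat\pi_1=\hat\pi_0\exp\hat\lambda.$$

Finally, condition each prior on the number $N$ of pairs being at most $\log M$. Then $\|g\|_s$ and $\|q-1\|_\gamma$ are $O(1/\log M)$, which gives **L.1**. The conditioning changes the relevant Taylor coefficients by
$$O\bigl(\mathcal E\{2^{KN}(1+N)^K\mathbf 1_{N>\log M}\}\bigr).$$
This is smaller than every power of $1/M$, because $N$ is Poisson with mean at most $1$. The entries of $\Sigma$ are $o(1)$, so **L.2** holds. ■

### (c) Concealing the close pairs

Let $m>4s$, so that $3s/(m+2s)<\rho_*$, and choose
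$$\frac{3s}{m+2s}<\rho<\rho_*.\tag{4.5}$$
Put
$$\delta_0=M^{-\rho},\qquad\ell=(M\delta_0)^{-2/m},\qquad\ell_0=\delta_0^{1/(2s)}.$$
Then $\ell<\ell_0$. For $\ell\leqslant r\leqslant\ell_0$ define
$$u=u(r)=M^3r^{2m}\delta_0^2,\qquad H=H(r)=ru^{-1/(m+2)}.\tag{4.6}$$
The lengths $\ell$ and $H(\ell)$ agree with those in (2.3).

**Proposition 4.4.** *Suppose that (4.5) holds and that*
$$\delta_0\leqslant r^{2+2\gamma}H(r)^{2s-2}\qquad\text{for }\ell\leqslant r\leqslant\ell_0.\tag{4.7}$$
*Then $\mathcal R_M\gtrsim M^{-\rho}(\log M)^{-11}$, even for Gaussian noise independent of the inputs.*

*Proof.* We apply lemmas 4.1 and 4.3 with $\delta=\delta_0(\log M)^{-11}$.

*Step 1: the scales.* By (4.5), $u\leqslant M^{3-\rho(m+2s)/s}$, which is a negative power of $M$. Also $Mr^m=u(\ell/r)^m\leqslant u$. Define
$$H_-=ru^{-1/(m+4)},\qquad H_+=H^2/H_-.\tag{4.8}$$
The ratios $H_-/r$ and $H/H_-$ tend to infinity uniformly in $r$, and
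$$MH_+^m\leqslant u^{8/((m+2)(m+4))}.\tag{4.9}$$
We may therefore fix $\eta\in(0,\rho)$ so small that $L=M^{-(1+\eta)/m}$ exceeds $H_+$ for every $r$.

*Step 2: a cut-off.* Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|x|\leqslant1/2$ and to $0$ for $|x|\geqslant1$. For a given $r$, put $\chi_j(x)=\chi(2^jx/H)$ and $I=\lceil\log_2(H/H_-)\rceil$. Define
$$\Omega_r(x,x')=\sum_{j=1}^I\chi_j(x)\chi_{-j}(x')-\sum_{j=1}^{I-1}\chi_j(x)\chi_{-j-1}(x').\tag{4.10}$$
There are $O(\log M)$ terms. In each term the two widths have product $\asymp H^2$, and lie between constant multiples of $H_-$ and $H_+$. The sums telescope to give
$$\Omega_r(x,x')=\begin{cases}\chi_I(x)&\text{if }|x'|\leqslant H,\\ \chi_{-1}(x')&\text{if }|x|\leqslant r,\end{cases}\qquad\qquad\Omega_r(x,x)=\chi_I(x).\tag{4.11}$$
For the last identity, note that both sides vanish when $|x|>H$. Thus the diagonal of $\Omega_r$ is confined to the much smaller scale $H_-$.

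*Step 3: the kernels.* Let $r$ run through the values $\ell_0,\ell_0/2,\ell_0/4,\dots$ that are at least $\ell$. Put $b_r(w)=\chi(w/r)-\chi(2w/r)$, which is supported in $r/4\leqslant|w|\leqslant r$. Then
$$\chi(w/\ell_0)-\sum_rb_r(w)\tag{4.12}$$
lies in $[0,1]$ and vanishes for $|w|\geqslant\ell$. Define
$$\Theta_r(x,x',w)=-b_r(w)\,\frac{x\cdot w}{|w|^2}\Bigl(1-\frac{x'\cdot w}{|w|^2}\Bigr)\Omega_r(x,x').$$
Let $\tilde\psi$ be a fixed smooth cut-off dilated by $L$, supported in $Q$ and equal to $1$ on the support of $\psi$. Put
$$\Lambda_0(x,x')=\delta\psi(x)\psi(x')\,\chi\bigl((x-x')/\ell_0\bigr),$$
$$\Lambda_2(x,x',z,z')=\delta\psi(x)\psi(x')\tilde\psi(z)\tilde\psi(z')\sum_r\Theta_r(x-z,\,x'-z,\,z'-z).\tag{4.13}$$

*Step 4: the cost.* Expand the scalar products in coordinates. Each $\Theta_r$ is then a sum of $O(\log M)$ terms of the form
$$O(H^2/r^2)\,k_1(x/h_1)\,k_2(x'/h_2)\,k_3(w/r).$$
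Here the $k_i$ belong to a fixed finite set of smooth functions of compact support, $r\leqslant h_1,h_2\lesssim L$, and $h_1h_2\asymp H^2$.

Apply Fourier inversion to the three factors. In (4.13) this produces plane waves in $x,x',z',z$, with respective frequencies $\omega_1,\omega_2,\omega_3$ and $-\omega_1-\omega_2-\omega_3$. We have
$$\|\psi\,\mathrm e^{\mathrm i\omega\cdot x}\|_s\lesssim(|\omega|+1/L)^s,\qquad\|\tilde\psi\,\mathrm e^{\mathrm i\omega\cdot x}\|_\gamma\lesssim(|\omega|+1/L)^\gamma.$$
The Fourier transforms of the $k_i$ decay rapidly. After the plane waves are split into real and imaginary parts, each term therefore has cost
$$O\bigl(\delta(H/r)^2(h_1h_2)^{-s}r^{-2\gamma}\bigr)=O\bigl(\delta H^{2-2s}r^{-2-2\gamma}\bigr)=O(\delta/\delta_0),$$
by (4.7). In the same way, $\Lambda_0$ has cost $O(\delta\ell_0^{-2s})=O(\delta/\delta_0)$. There are $O((\log M)^2)$ terms in all. The total cost is $O((\log M)^{-9})$, so lemma 4.3 applies.

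*Step 5: the error.* It remains to verify **L.3**. Each term of (4.4) involves at most four points, and each further point contributes a factor $M\mu(Q)\lesssim1$. Define the *weight* of a term involving $k$ points to be $M^k$ times the integral of its square, divided by $L^m(\delta/\delta_0)^2$. We classify the terms by their indices.

(i) *Both $a$ and $b$ belong to $\{c,d\}$.* For $x,x'\in\{0,w\}$, the function $\Theta_r(x,x',w)$ vanishes except at $(x,x')=(w,0)$, where it equals $-b_r(w)$. Combine these terms with $\Lambda_0$. For $a=b$ the result is exactly the required $\delta\psi(x_a)^2$. For $a\ne b$ it is $\delta\psi(x_a)\psi(x_b)$ times (4.12), evaluated at $w=x_a-x_b$. The weight of this error is
$$O(M^2\ell^m\delta_0^2)=O(1).$$

(ii) *Exactly one of $a,b$ belongs to $\{c,d\}$.* By (4.11), the third point lies within $2H$ of $x_c$, and $|\Theta_r|\lesssim H/r$. For each $r$ the weight is
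$$O\bigl(M^3r^mH^m\delta_0^2(H/r)^2\bigr)=O\bigl(u(H/r)^{m+2}\bigr)=O(1).$$

(iii) *The index $a=b$ lies outside $\{c,d\}$.* By the last identity in (4.11), the third point lies within $H_-$ of $x_c$, and $|\Theta_r|\lesssim(H_-/r)^2$. For each $r$ the weight is
$$O\bigl(u(H_-/r)^{m+4}\bigr)=O(1).$$

(iv) *All four indices are distinct.* Each term of (4.10) confines $(x_a,x_b)$ to a set of measure $O(H^{2m})$, and contributes $O(H^2/r^2)$ to $\Theta_r$. Its weight is
$$O\bigl(M^4r^mH^{2m}\delta_0^2(H/r)^4\bigr)=O(Mr^m/u)=O(1).$$

There are $O((\log M)^2)$ terms. By the triangle inequality in $L^2$, the sum in **L.3** is
$$O\bigl(L^m(\log M)^4(\delta/\delta_0)^2\bigr)=o(L^m).$$
The result follows from lemma 4.1. ■

## 5. The minimax rate

### (a) Main theorem

**Theorem 5.1.** *Let $C$ be a compact convex body in $\mathbb R^m$ with $\mu(C)=1$. Let $s>1$, $\gamma>0$ and $A\geqslant4$, and let $\mathcal R_M$ be the minimax error under* **M.1**–**M.3**. *If $m\leqslant4s$, then $\mathcal R_M\asymp M^{-1/2}$. If $m>4s$, the following hold, with $\gamma_*$ and $\rho(\gamma)$ given by (1.4).*

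(i) *If $\gamma\geqslant\gamma_*$, then*
$$\mathcal R_M\asymp M^{-4s/(m+4s)}.\tag{5.1}$$

(ii) *If $\gamma<\gamma_*$, there exists $\beta=\beta(m,s,\gamma)>0$ such that*
$$\mathcal R_M\gtrsim M^{-4s/(m+4s)+\beta}.\tag{5.2}$$

(iii) *If $4\gamma_*/m\leqslant\gamma<\gamma_*$ and $s\leqslant2+\gamma$, then*
$$M^{-\rho(\gamma)}(\log M)^{-11}\lesssim\mathcal R_M\lesssim M^{-\rho(\gamma)}.\tag{5.3}$$

*All the lower bounds remain valid when the noise is Gaussian and independent of the inputs.*

*Proof.* If $m\leqslant4s$, take $r=H=h$ in proposition 3.3. This gives $\mathcal R_M\lesssim M^{-2s/m}+M^{-1/2}\lesssim M^{-1/2}$. The matching lower bound is the usual one for a normal variance, with $f=0$. From now on let $m>4s$.

*Upper bounds.* Suppose first that $4\gamma_*/m\leqslant\gamma\leqslant\gamma_*$, and put $\rho=\rho(\gamma)$. Choose $r$ and $H$ to be dyadic sides comparable to the lengths $\ell$ and $H$ in (2.3). Then
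$$r/h\asymp M^{-(1-2\rho)/m},\qquad H/h\asymp(r/h)^{2/(m+2)}.$$
Since $\rho\leqslant\rho_*<1/2$, we have $r\leqslant H\leqslant h$ for large $M$. Moreover, $(H/h)^{s-1}\asymp M^{-\theta(1-2\rho)/m}$. By (2.2),
$$\frac{\theta(1-2\rho)}m<\frac{\theta(m-4s)}{m(m+2\gamma)}=\frac{4\gamma_*}{m(m+2\gamma)}\leqslant\frac\gamma{m+2\gamma}.$$
Hence $\epsilon h^{s-1}\lesssim H^{s-1}$, and (3.12) becomes
$$\mathcal R_M\lesssim\ell^{2s}+\ell^{2+2\gamma}H^{2s-2}+\frac1{M\ell^{m/2}}.$$
The last two terms are of order $M^{-\rho}$, by lemma 2.1 and (2.3). The first is at most $M^{-\rho}$, because $\rho\leqslant\rho_*$.

This proves the upper bound in (iii). Since $m>4$, it also proves the upper bound in (i) for $\gamma=\gamma_*$. For $\gamma>\gamma_*$ use the lengths chosen for $\gamma_*$; the right-hand side of (3.12) does not increase with $\gamma$.

*Lower bounds.* The lower bound in (i) is corollary 4.2. For the other two, observe from (4.6) that
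$$r^{2+2\gamma}H(r)^{2s-2}=\ell^{2+2\gamma}H(\ell)^{2s-2}\,(r/\ell)^{2+2\gamma-\theta(m-2)}.\tag{5.4}$$
It is therefore enough to check (4.7) at $r=\ell$ and $r=\ell_0$.

Let $\gamma<\gamma_*$. At $\rho=\rho_*$ these two endpoints coincide. Since $\rho_*>\rho(\gamma)$, lemma 2.1 shows that (4.7) then holds with a power of $M$ to spare. The exponents at both endpoints are continuous in $\rho$. Thus (4.5) and (4.7) hold for some $\rho<\rho_*$, and proposition 4.4 gives (ii) with $\beta=(\rho_*-\rho)/2$.

Finally, suppose also that $s\leqslant2+\gamma$, and take $\rho=\rho(\gamma)<\rho_*$. We have
$$\theta(m-2)<2(s-1)\leqslant2+2\gamma,$$
so (5.4) is smallest at $r=\ell$. There it equals $\delta_0$ by lemma 2.1, which proves (4.7). By (2.2),
$$1-2\rho<\frac{m-4s}{m+4+4\gamma}<\frac{m-4s}{m+2s},$$
so that $\rho>3s/(m+2s)$. Proposition 4.4 now gives the lower bound in (iii). ■

## 6. Discussion

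### (a) A Lipschitz sampling density

The densities of Evans *et al.* (2002) correspond to $\gamma=1$. For $m>4s$, the condition $\gamma_*\leqslant1$ is equivalent to
$$(s-3)m\leqslant4(s^2-s+1).\tag{6.1}$$
If $1<s\leqslant3$, not knowing such a density costs nothing in the rate, in any dimension. In particular, for the functions with bounded second derivatives to which the Gamma test is applied,
$$\mathcal R_M\asymp\begin{cases}M^{-1/2}&\text{if }m\leqslant8,\\ M^{-8/(m+8)}&\text{if }m>8.\end{cases}\tag{6.2}$$
Condition (1.3) covers this case only for $m\leqslant21$. By theorem 5.1, (6.2) in fact holds for every $\gamma\geqslant1/2$.

If $s>3$, a Lipschitz density is too rough in high dimension. For example, when $s=4$ and $m>16$, the rate $M^{-16/(m+16)}$ is attainable exactly when $m\leqslant52$.

### (b) What remains open

Theorem 5.1 locates the threshold for every $s>1$ and $m>4s$, but it does not give the exponent everywhere below it. The upper bound $M^{-\rho(\gamma)}$ was proved for $4\gamma_*/m\leqslant\gamma\leqslant\gamma_*$. The corresponding lower bound, up to logarithms, was proved for positive $\gamma$ with $s-2\leqslant\gamma<\gamma_*$. Outside the intersection of these ranges we have not determined the exponent below the threshold, and we have not tried to optimize the power of $\log M$ in (5.3).

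The estimator uses the values of $s$, $\gamma$ and $A$. It also uses the constancy of the noise variance, which the higher-order influence function method does not require. We make no claim about estimating the average of a variance that changes with $x$.
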